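\documentclass[12pt,oneside,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,mathtools,bm,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bfeta}{\bm{\eta}}

\begin{document}
\title{A Short Proof of the Asymptotic Optimism Formula\\ for Random-Design Linear Regression}
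\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{luo2025}, which expands the testing error, training error and optimism of a possibly mis-specified linear regression up to a remainder $O_p(n^{-3/2})$. Both errors are given exactly by quadratic forms in one vector, and a single eigenvalue estimate yields all three expansions under the original assumption. As in the original proof, the remainder is bounded in probability. If it is instead required to be $O(n^{-3/2})$ after taking expectations, the statement is false in general. A second elementary argument proves this stronger version for every distribution, satisfying the original assumption, for which it is true.
\end{abstract}
Keywords: linear regression, random design, optimism, model mis-specification.

\tableofcontents

\section{Introduction and Backgrounds}

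\subsection{The Optimism of a Fitted Model}

A regression model usually predicts its own training data better than it predicts new data. The gap is called its \emph{optimism} \citep{efron2004}. For least squares with $d$ features, $n$ fixed inputs and noise variance $\sigma_\epsilon^2$, the expected gap is $2\sigma_\epsilon^2d/n$, whatever the signal. With random inputs, the part of the signal that the model cannot fit contributes as well \citep{rosset2020}. This matters when optimism is used to measure model complexity \citep{patil2024,luo2025}.

Theorem 3 of \citet{luo2025} gives this contribution in closed form. Its leading term is the least squares case of the trace penalty of \citet{takeuchi1976}; see also \citet{stone1977}. Our subject is the proof of that theorem.

\subsection{Training and Testing Errors}

Let $(\bx_1,y_1),\dots,(\bx_n,y_n)$ and the testing point $(\bx_*,y_*)$ be i.i.d.\ in $\mathbb{R}^d\times\mathbb{R}$ with finite second moments. Their distribution is fixed as $n\to\infty$. Stack the training data into $\bX\in\mathbb{R}^{n\times d}$ and $\by\in\mathbb{R}^n$. Let $\hat{\bbeta}$ be the least squares estimator, taken to have minimum norm if it is not unique. Its \emph{testing error} and \emph{training error} are
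\[
R_n=\E_*(y_*-\bx_*^T\hat{\bbeta})^2,\qquad T_n=\frac1n\|\by-\bX\hat{\bbeta}\|^2 .
\]
Here $\E_*$ averages over the testing point only, while $\E$ averages over all variables. The norm $\|\cdot\|$ is the Euclidean or operator norm. \citet{luo2025} write $\E_{\bX}\mathrm{Err}R_{\bX}$, $\E_{\bX}\mathrm{Err}T_{\bX}$ and $\E_{\bX}\mathrm{Opt}\,R_{\bX}$ for $\E R_n$, $\E T_n$ and their difference.

\subsection{Linear Regression under Mis-specification}

Put $\bSig=\E\bx_*\bx_*^T$, assumed invertible, $\bfeta=\E\bx_*y_*$ and $\bbeta=\bSig^{-1}\bfeta$. The signal need not be linear. The inputs need not be centered, so an intercept is allowed. Define
\[
L=\E(y_*-\bx_*^T\bbeta)^2,\qquad
V=\E\left[(y_*-\bx_*^T\bbeta)^2\,\bx_*^T\bSig^{-1}\bx_*\right].
\]
Under Assumption A1, recalled in Section \ref{sec:main}, the theorem of \citet{luo2025} reads
\begin{align}
\E R_n&=L+V/n+O_p(n^{-3/2}),\label{eq:R}\\
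\E T_n&=L-V/n+O_p(n^{-3/2}),\label{eq:T}\\
\E(R_n-T_n)&=2V/n+O_p(n^{-3/2}).\label{eq:O}
\end{align}
These formulas combine an expectation with a stochastic remainder, and can be read in two ways.
\begin{itemize}
\item \emph{Remainder in probability.} Each error is an explicit leading term with the displayed mean, plus a random variable of order $O_p(n^{-3/2})$. This is the sense in which Appendix F of \citet{luo2025} derives the formulas: $O_p$ terms are moved outside the expectation, and what remains is averaged.
\item \emph{Remainder in expectation.} The left sides are numbers, and $O_p$ means $O$. This does not follow from the first reading, since rare samples can dominate an expectation.
\end{itemize}

Section \ref{sec:forms} writes the two errors as quadratic forms. Section \ref{sec:main} proves the theorem in the first reading and settles the second. Section \ref{sec:disc} compares the arguments with earlier ones.

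\section{Optimism as a Pair of Quadratic Forms}\label{sec:forms}

For $i\in\{1,\dots,n,*\}$, define the whitened input, the population residual and their product:
\[
\bz_i=\bSig^{-1/2}\bx_i,\qquad e_i=y_i-\bx_i^T\bbeta,\qquad \bw_i=e_i\bz_i .
\]
By the definitions of $\bSig$, $\bbeta$, $L$ and $V$,
\begin{equation}\label{eq:mom}
\E\bz_i\bz_i^T=\bI,\qquad \E\bw_i=\bm0,\qquad \E e_i^2=L,\qquad \E\|\bw_i\|^2=V .
\end{equation}
The sample versions of the first three quantities are
\[
\bS=\frac1n\sum_{i=1}^n\bz_i\bz_i^T,\qquad \bg=\frac1n\sum_{i=1}^n\bw_i,\qquad \hat L=\frac1n\sum_{i=1}^ne_i^2 .
\]

\begin{prop}\label{prop:exact}
(Exact errors) Let $\bu=\bSig^{1/2}(\hat{\bbeta}-\bbeta)$, $Q_1=\bu^T\bS\bu$ and $Q_2=\|\bu\|^2$. Then
\begin{equation}\label{eq:exact}
T_n=\hat L-Q_1,\qquad R_n=L+Q_2 .
\end{equation}
Whenever $\bS$ is invertible, $Q_k=\bg^T\bS^{-k}\bg$ for $k=1,2$.
\end{prop}
\begin{proof}
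See Appendix \ref{app:exact}.
\end{proof}

This is the classical Pythagorean identity for least squares, applied once to the sample and once to the population. The identity for $R_n$ is the usual starting point of random-design analysis \citep{hsu2014,mourtada2022}. \citet{saumard2012} calls $Q_2$ and $Q_1$ the true and empirical excess risks, and proves their equivalence for certain bounded models of growing dimension.

\section{Optimism for Linear Regression}\label{sec:main}

\subsection{Theoretical Results}

We use the hypothesis of \citet{luo2025} unchanged.

\medskip\noindent
\textbf{Assumption A1.} The sample moments $\hat{\bfeta}=\bX^T\by/n$ and $\hat{\bSig}=\bX^T\bX/n$ satisfy
\[
\|\hat{\bfeta}-\bfeta\|=O_p(n^{-1/2}),\qquad \|\hat{\bSig}-\bSig\|=O_p(n^{-1/2}).
\]
The formulas \eqref{eq:R}--\eqref{eq:O} presuppose that $V$ is finite. This follows from A1, as Step 1 of Appendix \ref{app:mean} shows.

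\begin{thm}\label{thm:main}
(Theorem 3 of \citealp{luo2025}) Under Assumption A1,
\begin{align*}
R_n&=\big[L+\|\bg\|^2\big]+O_p(n^{-3/2}),\\
T_n&=\big[\hat L-\|\bg\|^2\big]+O_p(n^{-3/2}),\\
R_n-T_n&=\big[L-\hat L+2\|\bg\|^2\big]+O_p(n^{-3/2}).
\end{align*}
The three brackets have expectations exactly $L+V/n$, $L-V/n$ and $2V/n$.
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The leading terms are those of the original proof: $\E\|\bg\|^2$ is the term labeled (1) in its Appendix F.

\subsection{More Theoretical Results}

We turn to the remainder in expectation. Here Assumption A1 does not imply \eqref{eq:R}--\eqref{eq:O}. The expected testing error can be infinite for every $n$ (Example \ref{ex:inf}). Even when it is finite, the remainders can have order $n^{-5/4}$ (Example \ref{ex:slow}). The correct expansions discount inputs of very high leverage, through the constants
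\[
V_{n,k}=\E\,\frac{e_*^2\|\bz_*\|^2}{(1+\|\bz_*\|^2/n)^k},\qquad k=1,2 .
\]

\begin{thm}\label{thm:mean}
(Expected errors) Under Assumption A1,
\[
\E T_n=L-V_{n,1}/n+O(n^{-3/2}).
\]
Unless $\E R_m=\infty$ for every $m\ge d$, we also have
\[
\E R_n=L+V_{n,2}/n+O(n^{-3/2}).
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:mean}.
\end{proof}

The cost of replacing $V_{n,k}$ by $V$ is measured by
\[
\tau_n=\E\left[e_*^2\|\bz_*\|^2\min\left(1,\|\bz_*\|^2/n\right)\right].
\]

\begin{cor}\label{cor:iff}
Under Assumption A1, read \eqref{eq:R}--\eqref{eq:O} with deterministic remainders $O(n^{-3/2})$. Then \eqref{eq:T} holds if and only if $\tau_n=O(n^{-1/2})$. Each of \eqref{eq:R} and \eqref{eq:O} holds if and only if $\tau_n=O(n^{-1/2})$ and $\E R_m<\infty$ for some $m\ge d$.
\end{cor}
\begin{proof}
For $s\ge0$ and $k=1,2$,
\[
\tfrac12\min(1,s)\le1-(1+s)^{-k}\le2\min(1,s).
\]
Hence
\begin{equation}\label{eq:tau}
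\tau_n/2\le V-V_{n,k}\le2\tau_n .
\end{equation}
Insert this into Theorem \ref{thm:mean}. The two differences $V-V_{n,k}$ have the same sign, so they cannot cancel in the optimism. Since $\E T_n$ is finite, both \eqref{eq:R} and \eqref{eq:O} require $\E R_n<\infty$ for large $n$.
\end{proof}

As $\min(1,s)\le\sqrt s$, the condition on $\tau_n$ holds whenever $\E e_*^2\|\bz_*\|^3<\infty$. Dominated convergence always gives $\tau_n\to0$, so no tail condition is needed for a remainder $o(1/n)$. For Gaussian inputs we obtain Corollary 5 of \citet{luo2025} with the remainder in expectation.

\begin{cor}\label{cor:gauss}
Let $\bx_*\sim N(\bm0,\bSig)$ and $y_*=\mu(\bx_*)+\epsilon$, where the noise is independent of $\bx_*$, centered, and has variance $0<\sigma_\epsilon^2<\infty$. If $\E[\mu(\bx_*)^2(1+\|\bx_*\|^3)]<\infty$, then
\[
\frac{n\,\E(R_n-T_n)}{2\sigma_\epsilon^2}
=d+\frac1{\sigma_\epsilon^2}\E\left[(\mu(\bx_*)-\bx_*^T\bbeta)^2\,\bx_*^T\bSig^{-1}\bx_*\right]+O(n^{-1/2}).
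\]
\end{cor}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\section{Contribution and Discussion}\label{sec:disc}

\subsection{Contributions}

The proof in \citet{luo2025} linearizes $\hat{\bbeta}$ and substitutes the result into the testing error. It then treats the training error by a separate, longer expansion that starts from the hat matrix. The usual derivation of Takeuchi's penalty also linearizes the estimator; \citet[Theorem 2.1]{kuchibhotla2019} give a short deterministic form of that step for least squares. Appendices \ref{app:exact} and \ref{app:main} substitute no approximation of $\hat{\bbeta}$, so there are no cross terms to estimate. The two errors differ in the exponent $k$, and one inequality handles both. The ingredients of this part are classical, and only their arrangement is ours.

For expectations, the closest results we know concern the testing error. \citet[Section 4.5]{catoni2016} identifies $V/n$ as its exact excess rate, working on events of high probability and under higher moment conditions. \citet{mourtada2022} bounds its full expectation from above under small-ball and moment conditions, and explains why nearly singular designs are the obstruction. Both control the sample covariance by PAC-Bayesian inequalities.

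The proof of Theorem \ref{thm:mean} needs no bound on the inverse moments of $\bS$. It truncates the inverse and separates the diagonal terms of the quadratic form from the others. It then removes the truncation using the fact that $\hat{\bbeta}$ is a weighted average of estimators fitted to small subsets \citep{jacobi1841,wu1986}. To our knowledge, this use of the subset identity is new, as are Theorem \ref{thm:mean} and Corollary \ref{cor:iff}.

\subsection{Future Works}

Our results are for a fixed distribution, whereas \citet{catoni2016} and \citet{mourtada2022} give finite-sample bounds with explicit dependence on $d$. Our estimate \eqref{eq:trunc} is also explicit, but the cost of removing the truncation depends on $d$, on $m$ and on the distribution. Tracking that cost might extend Theorem \ref{thm:mean} to growing dimension. A corresponding treatment of ridge and kernel ridge regression would also have to handle a linear term, since their population residuals are not orthogonal to the inputs.

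\appendix

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

We have $y_i-\bx_i^T\hat{\bbeta}=e_i-\bz_i^T\bu$. Square this, and average over the testing point using \eqref{eq:mom}, or over the training sample:
\[
R_n=L+\|\bu\|^2,\qquad T_n=\hat L-2\bu^T\bg+\bu^T\bS\bu .
\]
The vector $\bu$ minimizes the last expression, so $\bS\bu=\bg$. This gives $T_n=\hat L-\bu^T\bS\bu$, and $\bu=\bS^{-1}\bg$ when $\bS$ is invertible.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By Assumption A1, both
\[
\bS-\bI=\bSig^{-1/2}(\hat{\bSig}-\bSig)\bSig^{-1/2}
\quad\text{and}\quad
\bg=\bSig^{-1/2}\big(\hat{\bfeta}-\bfeta-(\hat{\bSig}-\bSig)\bbeta\big)
\]
are $O_p(n^{-1/2})$. Thus the eigenvalues of $\bS$ are $1+O_p(n^{-1/2})$. With probability tending to one $\bS$ is invertible, and then for $k=1,2$,
\[
\big|Q_k-\|\bg\|^2\big|\le\|\bS^{-k}-\bI\|\,\|\bg\|^2=O_p(n^{-3/2}).
\]
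The three expansions follow from \eqref{eq:exact}. Finally, $\E\hat L=L$, and $\E\|\bg\|^2=V/n$ because $\bg$ is the average of the independent centered vectors $\bw_i$.\qed

\section{Proof of Theorem \ref{thm:mean}}\label{app:mean}

By \eqref{eq:exact}, we must show that $\E Q_k=V_{n,k}/n+O(n^{-3/2})$. For $k=2$, fix $m\ge d$ with $\E R_m<\infty$. For $k=1$, take $m=1$. Write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

\medskip\noindent
\textbf{Step 1: $V$ and $\kappa=\E\|\bz_*\|^4$ are finite.}
This is the classical converse to the central limit theorem. Let $\xi$ be an entry of $\bx_*\bx_*^T$ or of $\bx_*y_*$, and let $\xi'$ be an independent copy. The squared modulus of the characteristic function of $\xi$ is $\psi(t)=\E\cos(t(\xi-\xi'))$. The tightness in A1 gives a $t>0$ with $\psi(t/\sqrt n)^n\ge1/2$ for all $n$. Since $1-\psi\le-\log\psi$,
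\[
\E\left[n\big(1-\cos(t(\xi-\xi')/\sqrt n)\big)\right]\le\log2 .
\]
Fatou's lemma gives $\E(\xi-\xi')^2<\infty$, so $\E\xi^2<\infty$. The entries of $\bw_*$ and $\bz_*\bz_*^T$ are linear combinations of such variables $\xi$.

\medskip\noindent
\textbf{Step 2: the truncated quadratic form.}
The function $f(t)=\max(t,1/2)^{-k}$ takes values in $(0,4]$ and is $16$-Lipschitz. Apply it to symmetric matrices through their eigenvalues, and set $\tilde Q_k=\bg^Tf(\bS)\bg$. We show that
\begin{equation}\label{eq:trunc}
\big|\E\tilde Q_k-V_{n,k}/n\big|\le16(1+\sqrt2)\,V\sqrt\kappa\;n^{-3/2}.
\end{equation}
We use a standard inequality for symmetric matrices \citep{bhatia1997}:
\begin{equation}\label{eq:lip}
\|f(\bA)-f(\bB)\|_F\le16\,\|\bA-\bB\|_F .
\end{equation}
To verify it, note that $\bA\bm a=\alpha\bm a$ and $\bB\bm b=\gamma\bm b$ imply $\bm a^T(f(\bA)-f(\bB))\bm b=(f(\alpha)-f(\gamma))\bm a^T\bm b$ and $\bm a^T(\bA-\bB)\bm b=(\alpha-\gamma)\bm a^T\bm b$. Then sum the squares over orthonormal eigenbases.

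Now separate the diagonal terms:
\[
n^2\tilde Q_k=\sum_{i=1}^n\bw_i^Tf(\bS)\bw_i+\langle f(\bS),\bW\rangle,
\qquad \bW=\sum_{i\ne j}\bw_i\bw_j^T .
\]
For the $i$th diagonal term, compare $\bS$ with $\bB_i=\bI+\bz_i\bz_i^T/n$. Since $\bw_i$ is a multiple of $\bz_i$,
\[
\E\bw_i^Tf(\bB_i)\bw_i=\E\left[\|\bw_i\|^2f(1+\|\bz_i\|^2/n)\right]=V_{n,k}.
\]
The difference $\bS-\bB_i=\frac1n\sum_{j\ne i}(\bz_j\bz_j^T-\bI)-\frac1n\bI$ is independent of $\bw_i$, and
\[
\E\|\bS-\bB_i\|_F^2=\frac{(n-1)(\kappa-d)+d}{n^2}\le\frac\kappa n ,
\]
where we used $\kappa\ge d^2\ge d$. By \eqref{eq:lip},
\begin{equation}\label{eq:diag}
\big|\E\bw_i^Tf(\bS)\bw_i-V_{n,k}\big|\le16V\sqrt{\kappa/n}.
\end{equation}

For the other terms, we have $\E\bW=\bm0$ and
\[
\E\|\bW\|_F^2=\sum_{i\ne j}\sum_{a\ne b}\E\left[(\bw_i^T\bw_a)(\bw_j^T\bw_b)\right]\le2n^2V^2 .
\]
Indeed, a summand vanishes if some index occurs only once, and each of the $2n(n-1)$ summands with $\{i,j\}=\{a,b\}$ is at most $V^2$. Also $\E\|\bS-\bI\|_F^2=(\kappa-d)/n$. So \eqref{eq:lip} and the Cauchy--Schwarz inequality give
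\begin{equation}\label{eq:off}
\big|\E\langle f(\bS),\bW\rangle\big|=\big|\E\langle f(\bS)-f(\bI),\bW\rangle\big|\le16\sqrt{\kappa/n}\cdot\sqrt2\,nV .
\end{equation}
Sum \eqref{eq:diag} over $i$, add \eqref{eq:off}, and divide by $n^2$ to obtain \eqref{eq:trunc}.

\medskip\noindent
\textbf{Step 3: domination by small subsets.}
The variables $Q_k$ and $\tilde Q_k$ are nonnegative, and satisfy
\begin{equation}\label{eq:dom}
\tilde Q_k\le\frac4n\sum_{i=1}^n\|\bw_i\|^2,\qquad
Q_1\le\frac1n\sum_{i=1}^ne_i^2,\qquad
Q_2\le\sum_{|J|=m}\|\bSig^{1/2}(\hat{\bbeta}_J-\bbeta)\|^2 .
\end{equation}
In the last bound, $n\ge m\ge d$ and $\hat{\bbeta}_J$ is the estimator fitted to the observations in $J\subseteq\{1,\dots,n\}$. The first bound follows from $f\le4$ and convexity, and the second from $T_n\ge0$. The third follows by convexity once we know that $\hat{\bbeta}$ is a convex combination of the $\hat{\bbeta}_J$ \citep{jacobi1841,wu1986}. We include the proof of this fact.

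Suppose first that $\bX$ has rank $d$. Let $D_J=\det(\bX_J^T\bX_J)$, where a subscript selects rows. Let $\bX^{[j]}$ be $\bX$ with column $j$ replaced by $\by$. Cramer's rule and the Cauchy--Binet formula give
\[
D_J=\sum_{K\subseteq J,\,|K|=d}(\det\bX_K)^2,\qquad
D_J(\hat{\bbeta}_J)_j=\sum_{K\subseteq J,\,|K|=d}\det\bX_K\det\bX^{[j]}_K .
\]
These identities hold also when $D_J=0$, and also for the full sample. Each $K$ lies in equally many sets $J$ of size $m$, so
\[
\hat{\bbeta}=\sum_{|J|=m}D_J\hat{\bbeta}_J\Big/\sum_{|J|=m}D_J .
\]
If $\bX\ne\bm0$ has lower rank, use this argument in orthonormal coordinates on its row space. Every $J$ of positive weight spans that space, so the estimators in the formula are the minimum norm ones. If $\bX=\bm0$, all the estimators vanish.

\medskip\noindent
\textbf{Step 4: removing the truncation.}
We have $Q_k=\tilde Q_k$ outside the event $\mathcal B=\{\lambda_{\min}(\bS)<1/2\}$. For $|J|\le m$, this event is contained in
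\[
\mathcal B_J=\Big\{\lambda_{\min}\Big(\frac1n\sum_{i\notin J}\bz_i\bz_i^T\bm1_{\{\|\bz_i\|\le M\}}\Big)<\frac12\Big\},
\]
where we fix $M$ so that $\E\bz_*\bz_*^T\bm1_{\{\|\bz_*\|\le M\}}\succeq\frac34\bI$. For $n\ge9m$, the matrix defining $\mathcal B_J$ has mean at least $\frac23\bI$. On $\mathcal B_J$, one of its entries therefore deviates from its mean by at least $1/(6d)$.

By the inequality of \citet{hoeffding1963}, a sum of at most $n$ independent variables in $[-M^2,M^2]$ deviates from its mean by at least $nt$ with probability at most $2\exp(-nt^2/(2M^4))$. Hence $\mathbb P(\mathcal B_J)\le2d^2\exp(-cn)$, with $c=1/(72d^2M^4)$.

Each summand $H$ in \eqref{eq:dom} depends only on the observations in a set $J$ with $|J|\le m$. It is therefore independent of $\mathcal B_J$, and
\[
\E[H\bm1_{\mathcal B}]\le\E[H\bm1_{\mathcal B_J}]\le2d^2\exp(-cn)\,\E H .
\]
The summands have the finite means $V$, $L$ and $\E R_m-L$, respectively, and each sum has at most $n^m$ of them. Thus
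\[
\E|Q_k-\tilde Q_k|\le\E\big[(Q_k+\tilde Q_k)\bm1_{\mathcal B}\big]=O(n^m\exp(-cn)).
\]
Together with \eqref{eq:trunc}, this proves the theorem.\qed

\section{Proof of Corollary \ref{cor:gauss}}\label{app:gauss}

The hypotheses make $\E\|\bx_*\|^4$, $\E y_*^2\|\bx_*\|^2$ and $\E e_*^2\|\bz_*\|^3$ finite. So A1 holds by Chebyshev's inequality, and $\tau_n=O(n^{-1/2})$. For $n\ge d+3$, almost surely,
\[
Q_2\le\|\bS^{-1}\|\,Q_1\le\|\bS^{-1}\|\,\hat L\le\sum_{i=1}^ne_i^2\operatorname{trace}\Big[\Big(\sum_{j\ne i}\bz_j\bz_j^T\Big)^{-1}\Big].
\]
The inverse of a standard $d\times d$ Wishart matrix with $\nu>d+1$ degrees of freedom has mean $\bI/(\nu-d-1)$ \citep{anderson2003}. By independence,
\begin{equation}\label{eq:wishart}
\E Q_2\le\frac{ndL}{n-d-2}<\infty .
\end{equation}
Hence Corollary \ref{cor:iff} gives \eqref{eq:O} with a deterministic remainder. Since the noise is centered and independent of $\bx_*$,
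\[
V=\sigma_\epsilon^2d+\E\left[(\mu(\bx_*)-\bx_*^T\bbeta)^2\|\bz_*\|^2\right],
\]
and the formula follows.\qed

\section{Examples for Corollary \ref{cor:iff}}

In both examples $d=1$, and $\E y_*^2$, $\E x_*^4$ and $\E x_*^2y_*^2$ are finite. Thus Assumption A1 holds.

\begin{example}\label{ex:inf}
(Infinite expected optimism) Let $x_*=\exp(-1/U)$ with $U$ uniform on $(0,1)$, and let $y_*\sim N(0,1)$ be independent of $x_*$. The linear model is correctly specified with $\beta=0$, and
\[
\E[Q_2\mid\bX]=\frac{\E x_*^2}{x_1^2+\dots+x_n^2}.
\]
For $0<t<1$, all $n$ inputs are at most $\exp(-1/t)$ with probability $t^n$. So $\E Q_2\ge(\E x_*^2)\,t^n\exp(2/t)/n$. Letting $t\to0$ shows that $\E R_n=\infty$ for every $n$.
\end{example}

\begin{example}\label{ex:slow}
(Slower remainder) Let $x_*$ and $\epsilon$ be independent $N(0,1)$ variables, and let $y_*=\mu(x_*)+\epsilon$ with $\mu(x)=\exp(x^2/4)(1+|x|)^{-7/4}$. The signal is even, so $\beta=0$ and $e_*=y_*$. Splitting the integral at $|x|=\sqrt n$ gives
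\[
\tau_n=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{x^2\min(1,x^2/n)}{(1+|x|)^{7/2}}\,dx+O(n^{-1})\asymp n^{-1/4}.
\]
The bound \eqref{eq:wishart} uses only Gaussian inputs and $L<\infty$, so it applies here. By Theorem \ref{thm:mean} and \eqref{eq:tau}, the deterministic remainders in \eqref{eq:R}--\eqref{eq:O} all have exact order $n^{-5/4}$.
\end{example}

\end{document}
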